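\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\scv}{\sigma_{\mathrm{cvx}}}
\newcommand{\sad}{\sigma_{\mathrm{add}}}

\title{Variance bounds in Pareto product measures for every norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X=(X_1,\dots,X_n)$ have i.i.d.\ Pareto coordinates of tail index $\alpha>2$.
For every norm on $\R^n$, we determine the largest variance of a $1$-Lipschitz function of $X$ up to a logarithmic factor:
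\[
 \frac{c(\alpha)\,V}{(\log en)^{2-2/\alpha}}\le \sup_f\Var f(X)\le \frac{4V}{\alpha^2},
 \qquad V=\E\sup_{|\theta|_2\le1}\|(\theta_1X_1,\dots,\theta_nX_n)\|^2 .
\]
For the Euclidean norm, $V=\E\max_iX_i^2$. The lower bound is achieved by convex functions. A factor $\log en$ suffices for unconditional norms, and a factor $(\log n)^{1-2/\alpha}$ is necessary for some norms.

For the same measures and every norm, we also prove three dimension-free results. Expected maxima of centered linear functionals obey the Gaussian bound, with the largest Lipschitz variance as variance parameter. This variance is comparable to the largest variance of the additive part of a Lipschitz function. Finally, it is a variance proxy in a Fuk--Nagaev inequality for all Lipschitz functions.
\end{abstract}

\section{Introduction}

Given a product measure and a norm on $\R^n$, how large can the variance of a $1$-Lipschitz function be? If the coordinates are i.i.d.\ and satisfy a Poincar\'e inequality, one answer serves for all norms: linear functionals are extremal, up to a constant depending on the law of one coordinate.

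With power-law tails the answer is different. Feng \cite{Feng} showed that for Pareto variables of tail index $\alpha>2$ and the Euclidean norm, the largest variance has order $n^{2/\alpha}$, the order of the variance of the largest coordinate. Concentration on the scale $n^{1/\alpha}$ goes back to Barthe, Cattiaux and Roberto \cite{BCR}; see also \cite{CGGR}. For $\ell_p$ distances, upper bounds were given by Fresen \cite{Fresen} and in \cite{Feng}. For a general norm, however, both linear functionals and the largest coordinate can miss the answer by a power of $n$. This already happens for the trace norm on matrices (Section~\ref{matrix section}).

There is a standard candidate. The weighted Poincar\'e inequality \cite{BL09,CGGR} bounds the variance by the expected supremum of $\sum_iu_i^2X_i^2$ over the dual ball. The same quantity appears in Talagrand's inequality for empirical processes \cite{Tal} and in the Efron--Stein bound for suprema \cite[Chapter~11]{BLM}. For a given function such bounds can be far too large, which is the subject of superconcentration \cite{Cha14}. We prove that under a Pareto product measure, for every norm, some Lipschitz function attains this bound up to a logarithmic factor. We know of no earlier matching lower bound for general norms.

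The difficulty is to find the function. The best dual vector $u$ depends on the positions of the large coordinates of $X$ in an uncontrolled way, and for a general norm neither truncating nor discarding coordinates is a contraction. Our approach is to add to $X$ a sparse vector, made from the important coordinates of an independent copy. We add these coordinates one at a time, and we enlarge each according to how unpredictable it was from the earlier ones. Every step is then a small perturbation of the law of $X$, while the sum of the steps is large in norm.

We now fix the notation. Let $\alpha>2$, and let $X_1,\dots,X_n$ be independent with density
\[
 \rho(x)=\alpha x^{-\alpha-1}\,\ind(x\ge1).
\]
This is the measure $\mu_\lambda$ of \cite{Feng} with $\lambda=\alpha+1$. Constants $c,C>0$, and those implicit in $\asymp$, depend only on $\alpha$. Let $\|\cdot\|$ be a norm or seminorm on $\R^n$, with dual ball
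\[
 B=\{u\in\R^n:\ \ip ux\le\|x\|\text{ for all }x\}.
\]
It is \emph{unconditional} if it is invariant under sign changes of the coordinates. A function is $1$-Lipschitz if $|f(x)-f(y)|\le\|x-y\|$. We write $\e_i$ for the basis vectors, $ux=(u_ix_i)_i$ for the coordinatewise product, and $|x|_{(k)}$ for the sum of the $\min\{k,n\}$ largest numbers $|x_i|$.

\begin{definition}
Let $\sigma^2$ be the supremum of $\Var f(X)$ over all $1$-Lipschitz $f$, and let $\scv^2$ be the supremum over the convex ones. For a compact set $U\subseteq\R^n$ put $T_k(U)=\E\max_{u\in U}|uX|_{(k)}$, and define
\[
 V=\E\max_{u\in B}\sum_{i=1}^nu_i^2X_i^2,
 \qquad
 W=\max_{1\le k\le n}\frac{T_k(B)}{\sqrt k}.
\]
\end{definition}

By duality, $V$ is the quantity in the abstract, and
\begin{equation}\label{dual T}
 T_k(B)=\E\max_{|I|\le k}\ \max_{\pm}\Big\|\sum_{i\in I}\pm X_i\e_i\Big\|.
\end{equation}
Thus $W$ is a weak-$\ell_2$ version of $\sqrt V$, and $W\le\sqrt V$ by Cauchy--Schwarz. Our main result places $\sigma$ between these two quantities, up to a logarithm.

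\begin{theorem}\label{main theorem}
For every seminorm on $\R^n$,
\begin{equation}\label{main chain}
 \frac{c\,W}{(\log en)^{\frac12-\frac1\alpha}}\ \le\ \scv\ \le\ \sigma\ \le\ \frac2\alpha\sqrt V\ \le\ C\,W\sqrt{\log en}.
\end{equation}
In particular,
\begin{equation}\label{main V}
 \frac{c\,V}{(\log en)^{2-\frac2\alpha}}\le\sigma^2\le\frac{4V}{\alpha^2}.
\end{equation}
If the seminorm is unconditional, then $\scv\ge cW$, and hence $\sigma^2\ge cV/\log en$.
\end{theorem}

The content of the theorem is in the lower bounds. They show that for any sequence of norms, the growth exponent of $\sigma^2$ is that of $V$, and that it is attained by convex functions. Both logarithmic factors in \eqref{main chain} are optimal (Proposition~\ref{tight proposition}). The best exponent of the logarithm in \eqref{main V} lies between $1-2/\alpha$ and $2-2/\alpha$, and we do not determine it.

The remaining theorems are dimension-free. The first is a step in the proof of Theorem~\ref{main theorem}.

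\begin{theorem}\label{max theorem}
For every seminorm and all $u^1,\dots,u^N\in B$,
\[
 \E\max_{j\le N}|\ip{u^j}{X-\E X}|\le C\scv\sqrt{\log eN}.
\]
\end{theorem}

This is the bound for Gaussian variables of variance $\scv^2$, although the nonzero functionals here have no moment of order $\alpha$. If $\scv$ were replaced by the largest standard deviation of the $N$ functionals, a factor $N^{1/\alpha}$ would be needed, as the choice $u^j=\e_j$ shows.

Next we give a substitute for the extremality of linear functionals. The additive part, or H\'ajek projection, of $f(X)$ is $\sum_i(\E[f(X)\mid X_i]-\E f(X))$. Its largest variance is
\[
 \sad^2=\sup_{f\ 1\text{-Lipschitz}}\ \sum_{i=1}^n\Var\big(\E[f(X)\mid X_i]\big).
\]

\begin{theorem}\label{additive theorem}
For every seminorm, $\sad\le\sigma\le C\sad$.
\end{theorem}

The proof also shows that the variance bound improves itself to a tail bound.

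\begin{theorem}\label{tail theorem}
For every seminorm, every $1$-Lipschitz $f$ and every $t>0$,
\[
 \PP\big(|f(X)-\E f(X)|>t\big)\le C\exp\Big(-\frac{ct^2}{\sigma^2}\Big)+\frac{C}{t^\alpha}\sum_{i=1}^n\|\e_i\|^\alpha .
\]
\end{theorem}

The second term accounts for a single large coordinate. For linear $f$, inequalities of this form are due to Fuk and Nagaev \cite{FN}. The Banach space version of Einmahl and Li \cite{EL} uses the variance of linear functionals, but only controls deviations of a norm above $1+\eta$ times its mean. Theorem~\ref{tail theorem} is two-sided around the mean, needs no convexity, and uses the true maximal variance, which can be of smaller order than $V$.

Section~2 contains the technical lemmas, of which Lemma~\ref{planting lemma} is the central one. Theorems~\ref{main theorem} and~\ref{max theorem} are proved in Section~3. Theorems~\ref{additive theorem} and~\ref{tail theorem} are proved in Section~4 by a separate martingale argument. Section~5 treats $\ell_p$ distances, random matrices and other laws, and ends with the tightness of Theorem~\ref{main theorem}.

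\section{Technical lemmas}

We begin with a standard comparison of moments.

\begin{lemma}\label{moment lemma}
If $N$ is an unconditional seminorm, then $\E N(X)^2\le C(\E N(X))^2$.
\end{lemma}

\begin{proof}
The coordinatewise maximum of $m$ independent copies of $X$ is stochastically dominated by $m^{1/\alpha}X$, and $N$ is nondecreasing in each coordinate on $[0,\infty)^n$. So $p=\PP(N(X)>2m^{1/\alpha}\E N(X))$ satisfies
\[
 1-(1-p)^m\le\PP\big(N(X)>2\E N(X)\big)\le\tfrac12 .
\]
Hence $p\le1/m$ for every $m\ge1$. Since $\alpha>2$, integrating this tail bound proves the lemma.
\end{proof}

The next lemma bounds the effect of adding one random jump. It is a Cram\'er--Rao type estimate. See \cite{Cha19} for the general use of small perturbations in lower bounds on fluctuations.

\begin{lemma}\label{jump lemma}
Let $J$ be a random vector, independent of $X$, which is either $0$ or a positive multiple of a basis vector. Suppose that on the $i$th half-axis its law has a density $\varphi_i\le\kappa\rho$, for every $i$. Then for every Lipschitz $f$,
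\[
 |\E f(X+J)-\E f(X)|\le C\sqrt{\kappa\Var f(X)}.
\]
\end{lemma}

\begin{proof}
The convolution $\rho*\rho$ vanishes below $2$, and for $x\ge2$,
\[
 \rho*\rho(x)=2\int_1^{x/2}\rho(y)\rho(x-y)\,dy\le2\rho(x/2)=2^{\alpha+2}\rho(x).
\]
So $g_i=(\rho*\varphi_i)/\rho$ satisfies $0\le g_i\le C\kappa$ on $[1,\infty)$, and $\sum_i\E g_i(X_i)=\PP(J\ne0)\le1$. Splitting according to the axis of $J$ gives
\[
 \E f(X+J)-\E f(X)=\Cov\Big(f(X),\sum_ig_i(X_i)\Big).
\]
By independence, $\Var\sum_ig_i(X_i)\le\sum_i\E g_i(X_i)^2\le C\kappa$. Now apply Cauchy--Schwarz.
\end{proof}

We now come to the main lemma. It starts from the fact that any set selected from a random sample is ``spread'', a notion from the theory of thresholds \cite{FKNP}. Planting a spread set in an independent sample is the device of \cite{MNSZ}. The new ingredient is the adaptive choice of the size of each planted coordinate, and this is where the power-law tail is needed.

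\begin{lemma}\label{planting lemma}
Let $U=-U$ be a nonempty finite subset of $\R^n$, let $k\ge1$ be an integer, and let $R\ge1$. There is an integrable random vector $S$, independent of $X$ and with at most $k$ nonzero coordinates, such that
\begin{equation}\label{signal}
 \E\max_{u\in U}\ip uS\ge cR\,T_k(U),
\end{equation}
and, for every Lipschitz $f$,
\begin{equation}\label{cost}
 \E f(X+S)-\E f(X)\le CR^{\alpha/2}\sqrt k\ \sup_{y\in\R^n}\sqrt{\Var f(X+y)}.
\end{equation}
\end{lemma}

\begin{proof}
We have $T_k=T_n$ for $k\ge n$, and $T_{2k}\le2T_k$. After decreasing $k$, we may therefore assume that $k=2^r-1\le n$. Divide $\{1,\dots,k\}$ into the blocks
\[
 D_s=\{2^s,\dots,m_s\},\qquad m_s=2^{s+1}-1,\qquad 0\le s<r .
\]

\emph{Step 1: a random sequence of symbols.}
Let $X'$ be an independent copy of $X$. Choose $v\in U$ to maximize $|(vX')_+|_{(k)}$, and list $k$ distinct indices carrying the $k$ largest entries $w_1\ge\dots\ge w_k\ge0$ of $(vX')_+$. All ties are broken by a fixed rule. Since $U=-U$,
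\begin{equation}\label{w sum}
 \sum_{j=1}^kw_j\ge\frac12\max_{u\in U}|uX'|_{(k)} .
\end{equation}
Shuffle the list uniformly and independently inside each block, and call the result $I_1,\dots,I_k$. Define the symbols
\[
 a_j=(I_j,\ell_j,\varepsilon_j),\qquad \ell_j=\lfloor\log X'_{I_j}\rfloor,\qquad \varepsilon_j=\ind(v_{I_j}>0).
\]
Let $q_j(a)=\PP(a_j=a\mid a_1,\dots,a_{j-1})$ and $A=2e\cdot4^\alpha$. For a symbol $a=(i,\ell,\varepsilon)$ with $q_j(a)>0$, define $y_j(a)>0$ by
\begin{equation}\label{y definition}
 q_j(a)=\frac Aj\,e^{-\alpha\ell}\,y_j(a)^{-2\alpha},
\end{equation}
and write $y_j=y_j(a_j)$. Thus $y_j$ is large when $a_j$ was hard to predict.

Let $m=m_s$. For the first $m$ symbols to take prescribed values, $m$ distinct prescribed coordinates of $X'$ must be at least $e^{\ell_1},\dots,e^{\ell_m}$. Given $X'$, the shuffles of $D_0,\dots,D_s$ must also have prescribed outcomes. Therefore, almost surely,
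\begin{equation}\label{spread}
 \prod_{j\le m}q_j(a_j)\le\prod_{j\le m}e^{-\alpha\ell_j}\ \prod_{t\le s}\frac1{(2^t)!}.
\end{equation}
Also $\prod_{j\in D_t}j\le(2^{t+1})^{2^t}\le(2e)^{2^t}(2^t)!$. Inserting \eqref{y definition} into \eqref{spread} now gives
$A^m\prod_{j\le m}y_j^{-2\alpha}\le(2e)^m$, that is, $\prod_{j\le m}y_j\ge2^m$. By the arithmetic--geometric mean inequality, $\sum_{j\le m}y_j\ge2m$. Put $b_j=y_j\ind(y_j\ge1)$. Since $b_j\ge y_j-1$, we obtain
\begin{equation}\label{b sum}
 \sum_{j\le m_s}b_j\ge m_s\qquad\text{for all }s<r,\text{ almost surely.}
\end{equation}

\emph{Step 2: the vector $S$ and its cost.}
Let $\zeta_1,\dots,\zeta_k$ be uniform on $[1,2]$, independent of each other and of everything else. Set
\[
 J_j=\ind(\varepsilon_j=1,\ y_j\ge1)\ R\,\zeta_j\,e^{\ell_j+\lfloor\log y_j\rfloor}\,\e_{I_j},
 \qquad S_j=J_1+\dots+J_j,\qquad S=S_k .
\]
Condition on $a_1,\zeta_1,\dots,a_{j-1},\zeta_{j-1}$. This fixes $S_{j-1}$, and $a_j$ then has law $q_j$. Fix $i$ and an integer $h\ge0$. A symbol $a=(i,\ell,1)$ produces a jump with exponent $h$ only if $\ell\le h$ and $y_j(a)\ge e^{h-\ell}$. By \eqref{y definition}, the conditional probability of a jump along $\e_i$ with exponent $h$ is at most
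\[
 \sum_{\ell=0}^h\frac Aj\,e^{-\alpha\ell}e^{-2\alpha(h-\ell)}\le\frac{2A}j\,e^{-\alpha h}.
\]
The length of such a jump is uniform on $[Re^h,2Re^h]$. These intervals are disjoint and lie in $[1,\infty)$. So at a point $z$ of the $h$th interval, the conditional density of $J_j$ on the $i$th half-axis is at most
\[
 \frac{2A}jR^\alpha(Re^h)^{-\alpha-1}\le\frac{CR^\alpha}j\,\rho(z).
\]
In particular $J_j$ is integrable. Lemma~\ref{jump lemma}, applied conditionally to $f(\cdot+S_{j-1})$, yields
\[
 \E f(X+S_j)-\E f(X+S_{j-1})\le\frac{CR^{\alpha/2}}{\sqrt j}\ \sup_y\sqrt{\Var f(X+y)} .
\]
Summing over $j\le k$ proves \eqref{cost}.

\emph{Step 3: the size of $S$.}
For $j\in D_s$, the definition of $J_j$ gives
\[
 \ip v{J_j}\ge Re^{-2}\,(v_{I_j}X'_{I_j})_+\,b_j\ge Re^{-2}\,w_{m_s}b_j .
\]
The numbers $w_{m_s}$ are nonnegative and nonincreasing in $s$, and $m_s=\sum_{t\le s}2^t$. Summation by parts and \eqref{b sum} therefore give
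\[
 \ip vS\ge Re^{-2}\sum_{s<r}2^sw_{m_s}.
\]
On the other hand, $w_1=w_{m_0}$, and $w_j\le w_{m_s}$ for $j\in D_{s+1}$. Hence $\sum_jw_j\le3\sum_{s<r}2^sw_{m_s}$. By \eqref{w sum},
\[
 \ip vS\ge\frac R{12e^2}\max_{u\in U}|uX'|_{(k)},
\]
and taking expectations proves \eqref{signal}.
\end{proof}

To use the lemma we must compare the planted vector with the noise coming from $X$ itself. For a finite set $U$, write
\[
 \Phi(U)=\E\max_{u\in U}\ip u{X-\E X}.
\]

\begin{lemma}\label{noise lemma}
Let $H=\log(e|U|)$, $k=\lceil H\rceil$ and $\beta=\max_{u\in U}|u|_2$. Then
\[
 \Phi(U)\le C\big(\beta\sqrt H+T_k(U)\big).
\]
\end{lemma}

\begin{proof}
Assume $\beta>0$ and put $\tau=\beta/\sqrt H$. Split each $u_iX_i$ into a small and a large part, according to whether $|u_iX_i|\le\tau$.

The centered small parts are independent, are bounded by $2\tau$, and have total variance at most $C\beta^2$. By Bernstein's inequality and a union bound, the expected maximum of their sum over $u\in U$ is at most $C(\beta\sqrt H+\tau H)=2C\beta\sqrt H$. The means of the large parts contribute at most $\sum_i\E u_i^2X_i^2/\tau\le C\beta\sqrt H$.

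Let $N_u$ be the number of $i$ with $|u_iX_i|>\tau$. It is a sum of independent indicators with mean at most $C\beta^2/\tau^2=CH$. Thus $\E e^{N_u}\le e^{CH}$, so $N_*=\max_uN_u$ satisfies $\E e^{N_*}\le e^{CH}$ and $\E N_*^2\le CH^2$. The sum of the large parts is at most
\[
 (1+N_*/k)\max_{u\in U}|uX|_{(k)}.
\]
By Cauchy--Schwarz and Lemma~\ref{moment lemma}, its expectation is at most $CT_k(U)$.
\end{proof}

Finally, the usual volume argument reduces $B$ to a finite set.

\begin{lemma}\label{net lemma}
For $1\le k\le n$ there is a finite set $U=-U\subseteq B$ with $\log(e|U|)\le Ck\log(en/k)$ and $T_k(B)\le2T_k(U)$.
\end{lemma}

\begin{proof}
For $|I|=k$, let $B_I$ be the projection of $B$ on $\R^I$. It is covered by at most $5^k$ translates of $B_I/2$ with centers in $B_I$. Lift these centers to a set $U_I\subseteq B$. For $x\in\R^I$ we have $\|x\|\le\max_{u\in U_I}\ip ux+\|x\|/2$. Take for $U$ the union of all the sets $\pm U_I$, and use \eqref{dual T}.
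\end{proof}

\section{Proof of Theorems \ref{main theorem} and \ref{max theorem}}

Let $U=-U\subseteq B$ be finite. Then $F(x)=\max_{u\in U}\ip ux$ is a seminorm bounded by $\|x\|$, so all its translates are convex and $1$-Lipschitz. Apply Lemma~\ref{planting lemma} to $f(x)=F(x-\E X)$. Since $f(X+S)\ge F(S)-f(X)$ and $\E f(X)=\Phi(U)$, we obtain
\begin{equation}\label{master}
 cR\,T_k(U)\le2\Phi(U)+C\scv R^{\alpha/2}\sqrt k\qquad\text{for all }k\ge1,\ R\ge1 .
\end{equation}
We use this inequality twice, first with a constant $R$ and then with a larger one.

\subsection{Proof of Theorem \ref{max theorem}}

\begin{proof}
Let $U=-U\subseteq B$ be finite, and let $H,k,\beta$ be as in Lemma~\ref{noise lemma}. Linear functionals are convex and $\Var\ip uX=|u|_2^2\Var X_1$, so $\beta\le C\scv$. Lemma~\ref{noise lemma} and \eqref{master} give
\[
 cR\,T_k(U)\le CT_k(U)+C\scv R^{\alpha/2}\sqrt H .
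\]
Choose $R$, depending only on $\alpha$, so large that the first term on the right is absorbed on the left. Then $T_k(U)\le C\scv\sqrt H$. A second use of Lemma~\ref{noise lemma} gives
\begin{equation}\label{Phi bound}
 \Phi(U)\le C\scv\sqrt{\log(e|U|)} .
\end{equation}
The theorem is the case $U=\{\pm u^1,\dots,\pm u^N\}$.
\end{proof}

\subsection{Proof of Theorem \ref{main theorem}}

\begin{proof}
Fix $k\le n$, take $U$ from Lemma~\ref{net lemma}, and put $L=\log(en/k)\ge1$. By \eqref{Phi bound}, $\Phi(U)\le C\scv\sqrt{kL}$. Taking $R=L^{1/\alpha}$ in \eqref{master}, we get
\[
 T_k(B)\le2T_k(U)\le C\scv\sqrt k\,L^{\frac12-\frac1\alpha}.
\]
This proves the first inequality in \eqref{main chain}.

If the seminorm is unconditional, use instead $f(x)=\max_{u\in U}|ux|_{(k)}$. This is a seminorm, and unconditionality gives $f(x)\le\|x\|$. We have $\E f(X)=T_k(U)$. Also $f(S)\ge\max_{u\in U}\ip uS$, because $S$ has at most $k$ nonzero coordinates. Lemma~\ref{planting lemma} now gives
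\[
 cR\,T_k(U)\le2T_k(U)+C\scv R^{\alpha/2}\sqrt k .
\]
A large constant $R$ yields $T_k(B)\le C\scv\sqrt k$, so $W\le C\scv$.

For the upper bound on $\sigma$, note that the variables $\alpha\log X_i$ are independent standard exponentials. Their joint law has Poincar\'e constant $4$ \cite{BL97}. If $f$ is $1$-Lipschitz, then $\nabla f\in B$ almost everywhere, and the chain rule gives
\[
 \Var f(X)\le\frac4{\alpha^2}\,\E\sum_iX_i^2\,\partial_if(X)^2\le\frac{4V}{\alpha^2}.
\]
Finally, the $k$th largest of the numbers $|u_iX_i|$ is at most $|uX|_{(k)}/k$. By Lemma~\ref{moment lemma},
\[
 V\le\sum_{k=1}^n\frac1{k^2}\,\E\max_{u\in B}|uX|_{(k)}^2\le C\sum_{k=1}^n\frac{T_k(B)^2}{k^2}\le CW^2\log en .\qedhere
\]
\end{proof}

\section{Proof of Theorems \ref{additive theorem} and \ref{tail theorem}}

We reveal $X$ in such a way that the unrevealed part is always a scaled copy of $X$. This is the integral representation of a self-decomposable law \cite{JV}. The use of Poisson structure for concentration of infinitely divisible vectors is familiar from \cite{Houdre}.

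We need two facts about the Pareto law. By Thorin's theorem \cite{Thorin}, $X_1-1$ is a generalized gamma convolution: for some measure $\eta$ on $(0,\infty)$,
\[
 -\log\E e^{-s(X_1-1)}=\int\log(1+s/t)\,\eta(dt)=\int_0^\infty(1-e^{-sz})\,\nu(dz),
\]
where $\nu(dz)=K(z)\,dz/z$ and $K(z)=\int e^{-zt}\eta(dt)$. Also, an infinitely divisible law on $[0,\infty)$ with a regularly varying tail is tail equivalent to its L\'evy measure \cite{EGV}. Thus $\nu((z,\infty))\sim z^{-\alpha}$ as $z\to\infty$.

Since $\E e^{-s(X_1-1)}\sim\alpha/s$ as $s\to\infty$, Fatou's lemma shows that $\eta$ has mass at most $1$. So $K$ is positive, continuous and bounded. The monotone density theorem gives $K(z)\sim\alpha z^{-\alpha}$. Using $xe^{-x}\le e^{-x/2}$, we conclude that
\begin{equation}\label{K bounds}
 K(z)\asymp(1+z)^{-\alpha},\qquad 0\le-zK'(z)\le K(z/2)\le CK(z).
\end{equation}

We also use two facts about a square-integrable functional $F$ of a Poisson process with intensity $m$. Let $D_pF$ be the change in $F$ when a point $p$ is added. First \cite{LP1},
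\begin{equation}\label{first chaos}
 \int(\E D_pF)^2\,m(dp)\le\Var F .
\end{equation}
Second, suppose that the points have a time coordinate and that $m$ gives no mass to any single time. Then $F-\E F$ is the compensated Poisson integral of the predictable integrand given by the conditional expectation of $D_pF$, given the points strictly earlier than $p$ \cite{LP2}.

\begin{lemma}\label{martingale lemma}
Let $\Pi$ be a Poisson process of points $(s,i,z)\in(0,\infty)\times\{1,\dots,n\}\times(0,\infty)$, with time coordinate $s$ and intensity $m=ds\otimes(\text{counting measure})\otimes(-K'(z))\,dz$. One can realize $X$ as a function of $\Pi$ so that, for every $1$-Lipschitz $f$,
\[
 f(X)-\E f(X)=\int\Delta\,d(\Pi-m),
\]
where $\Delta$ is predictable and, almost surely,
\begin{equation}\label{Delta bounds}
 \int\Delta^2\,dm\le C\sad^2,\qquad m(|\Delta|>x)\le\frac C{x^\alpha}\sum_i\|\e_i\|^\alpha\quad\text{for all }x>0 .
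\end{equation}
\end{lemma}

\begin{proof}
For $x>0$ we have $\int_0^\infty K(e^sx)\,ds=\nu((x,\infty))$. So for each $i$, the numbers $e^{-s}z$ form a Poisson process with intensity $\nu$. With $\mathbf 1=(1,\dots,1)$, we may therefore take
\[
 X=\mathbf 1+\sum_{(s,i,z)\in\Pi}e^{-s}z\,\e_i .
\]
Let $Y_s$ be the part of the sum coming from times before $s$. The remaining part has the law of $e^{-s}(X'-\mathbf 1)$, where $X'$ is a copy of $X$ independent of the past. The integrand is thus
\[
 \Delta(s,i,z)=e^{-s}\,\E'\big[g_s(X'+z\e_i)-g_s(X')\big],
 \qquad g_s(x)=e^sf\big(\mathbf 1+Y_s+e^{-s}(x-\mathbf 1)\big),
\]
where $\E'$ integrates over $X'$ only. For every value of $Y_s$, the function $g_s$ is $1$-Lipschitz. Hence $|\Delta|\le e^{-s}z\|\e_i\|$. Since $\nu((x,\infty))\le Cx^{-\alpha}$ for all $x>0$, this proves the second bound in \eqref{Delta bounds}.

For the first, fix $s$ and $Y_s$, and let $h_i(x)=\E'[g_s(X')\mid X_i'=x]$. Apply \eqref{first chaos} to $h_i(X_i')$, viewing $X_i'-1$ as the sum of a Poisson process with intensity $\nu$. Together with \eqref{K bounds}, this gives
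\begin{align*}
 \sum_i\int\Delta(s,i,z)^2(-K'(z))\,dz
 &\le Ce^{-2s}\sum_i\int\big(\E'[h_i(X_i'+z)-h_i(X_i')]\big)^2\,\nu(dz)\\
 &\le Ce^{-2s}\sum_i\Var h_i(X_i')\le Ce^{-2s}\sad^2 .
\end{align*}
Integrate over $s$.
\end{proof}

\subsection{Proof of Theorem \ref{additive theorem}}

\begin{proof}
The additive part is an orthogonal projection of $f(X)-\E f(X)$, so $\sad\le\sigma$. Conversely, Lemma~\ref{martingale lemma} and the It\^o isometry give $\Var f(X)=\E\int\Delta^2dm\le C\sad^2$.
\end{proof}

\subsection{Proof of Theorem \ref{tail theorem}}

\begin{proof}
The bounds \eqref{Delta bounds} hold almost surely, so the truncation argument of Fuk and Nagaev applies. It suffices to treat the upper tail, and we may assume that the seminorm is not zero.

Put $y=t/2$, and let $\pi=Cy^{-\alpha}\sum_i\|\e_i\|^\alpha$ with the constant of \eqref{Delta bounds}. Then $m(\Delta>x)\le\pi(y/x)^\alpha$ for all $x>0$. We may assume $\pi<1$. With probability at least $1-\pi$, no point of $\Pi$ has $\Delta>y$. On that event,
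\[
 f(X)-\E f(X)\le M:=\int\Delta\,\ind(\Delta\le y)\,d(\Pi-m).
\]
Let $\theta>0$. If $\Delta>1/\theta$ and $j\le\theta(y-\Delta)<j+1$, then $\Delta>y/(j+2)$. Therefore
\[
 \int_{\{1/\theta<\Delta\le y\}}e^{\theta\Delta}\,dm\le\sum_{j\ge0}e^{\theta y-j}\,\pi(j+2)^\alpha\le C\pi e^{\theta y}.
\]
Since $e^x-1-x\le x^2$ for $x\le1$, and $\sad\le\sigma$, it follows that
\[
 \int_{\{\Delta\le y\}}(e^{\theta\Delta}-1-\theta\Delta)\,dm\le C_1\theta^2\sigma^2+C\pi e^{\theta y}\quad\text{almost surely.}
\]
The exponential supermartingale of $M$ shows that $\log\E e^{\theta M}$ obeys the same bound. Choose
\[
 \theta=\min\Big\{\frac t{2C_1\sigma^2},\ \frac{\log(1/\pi)}y\Big\}.
\]
Markov's inequality gives $\PP(M>t)\le Ce^{-\theta t/2}\le Ce^{-t^2/(4C_1\sigma^2)}+C\pi$.
\end{proof}

\section{Consequences and extensions}

\subsection{Symmetric norms and $\ell_p$ distances}

For norms with full symmetry, an extremal function can be written down and no logarithm is lost.

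\begin{proposition}
If the norm is invariant under permutations and sign changes of the coordinates, then
\[
 \sigma^2\asymp V\asymp D^2:=\max_{u\in B}\sum_{j=1}^nu_j^2\,(n/j)^{2/\alpha}.
\]
\end{proposition}

\begin{proof}
Write $x^*$ for the decreasing rearrangement of $(|x_i|)_i$, and let $\Xi=\max_jX_j^*(j/n)^{1/\alpha}$. For $t\ge1$,
\[
 \PP(\Xi>t)\le\sum_j\binom nj\Big(\frac j{nt^\alpha}\Big)^j\le\sum_{j\ge1}(et^{-\alpha})^j .
\]
Hence $V\le D^2\,\E\Xi^2\le CD^2$.

Conversely, $D$ is attained at some $u\in B$ with $u_1\ge\dots\ge u_n\ge0$. The seminorm $f(x)=\sum_ju_jx_j^*$ is $1$-Lipschitz. By R\'enyi's representation, $\alpha\log X_j^*=\sum_{l\ge j}E_l/l$ with independent standard exponentials $E_1,\dots,E_n$. Integration by parts gives
\[
 \Cov(f(X),E_l)=\frac1{\alpha l}\,\E\Big[E_l\sum_{j\le l}u_jX_j^*\Big]\ge\frac{u_l}\alpha\,\E[E_lX_l^*]\ge\frac{u_l}\alpha\,\E X_l^*\ge\frac{u_l}\alpha\Big(\frac nl\Big)^{1/\alpha}.
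\]
Here we used that $X_l^*$ increases with $E_l$, and then Jensen's inequality. By Bessel's inequality, $\Var f(X)\ge D^2/\alpha^2$.
\end{proof}

For the $\ell_p$ norm, $1\le p\le\infty$, H\"older's inequality evaluates $D$, and we find
\[
 \sigma^2\asymp
 \begin{cases}
 n^{2/p-1},&1/p>1/2+1/\alpha,\\
 (n\log n)^{2/\alpha},&1/p=1/2+1/\alpha,\\
 n^{2/\alpha},&1/p<1/2+1/\alpha.
 \end{cases}
\]
Concentration on the first scale is contained in \cite[Theorem~2]{Fresen}. For $1<p<2$, the bound in \cite{Feng} has the strictly larger exponent $1-2(1-2/\alpha)(1-1/p)$.

\subsection{Heavy-tailed random matrices}\label{matrix section}

Let $X$ be an $m\times m$ matrix with i.i.d.\ Pareto entries, and let $\|\cdot\|$ be the trace norm. This norm is not unconditional. We claim that
\[
 \frac{c\,m^{1+2/\alpha}}{(\log em)^{1-2/\alpha}}\le\sigma^2\le C\,m^{1+2/\alpha}.
\]
Indeed, $B$ is the unit ball of the operator norm, so each row of $u\in B$ has Euclidean length at most $1$. Hence $V\le\sum_i\E\max_jX_{ij}^2\le Cm^{1+2/\alpha}$. For the lower bound, go through the first $\lceil m/2\rceil$ rows, and in each choose the largest entry among the columns not yet used. The chosen positions form a partial permutation matrix, which lies in $B$. So $T_m(B)\ge cm^{1+1/\alpha}$, and Theorem~\ref{main theorem} proves the claim.

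In comparison, $1$-Lipschitz linear functionals have variance $O(m)$, and the largest entry has variance $O(m^{4/\alpha})$. Both are smaller by a power of $m$.

\subsection{Other laws with power tails}

Suppose that the $X_i$ are independent, that each is supported on $\R$ or on $[0,\infty)$, and that there its density $\rho_i$ is within a factor $\Lambda$ of $(1+|x|)^{-\alpha-1}$. Student laws are an example. Define $T_k$, $V$ and $W$ using $\widehat X_i=1+|X_i|$. Then Theorems~\ref{main theorem} and~\ref{max theorem} remain true, with all constants, including $2/\alpha$, replaced by constants depending on $\alpha$ and $\Lambda$.

The changes in the proof are as follows. Lemma~\ref{moment lemma} holds for $\widehat X$, whose coordinates lie stochastically between two multiples of a Pareto variable. Lemma~\ref{jump lemma} only needs $\rho_i*\rho\le C\rho_i$. In Lemma~\ref{planting lemma} we take $X'$ to be a copy of $\widehat X$. This adds a factor $C^m$ to \eqref{spread}, which is absorbed by increasing $A$. Lemma~\ref{noise lemma} and the bound $\beta\le C\scv$ use only $|X_i|\le\widehat X_i$ and $c\le\Var X_i\le\E X_i^2\le C$. Finally, the density of $\operatorname{sign}(X_i)\log\widehat X_i$ is comparable to a one- or two-sided exponential density, so the Poincar\'e inequality still applies.

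\subsection{Tightness of Theorem \ref{main theorem}}

For the Euclidean norm, $W\ge\E\max_iX_i\ge c\sqrt V$. So the bound $\scv\ge cW$ for unconditional norms cannot be improved. The two logarithms in \eqref{main chain} cannot be improved either.

\begin{proposition}\label{tight proposition}
For all large $n$, there is a norm on $\R^n$ with $\sigma\ge cW\sqrt{\log n}$, and there is a norm on $\R^n$ with
\[
 \sigma\le\frac{CW}{(\log n)^{\frac12-\frac1\alpha}},\qquad\text{and hence}\qquad\sigma^2\le\frac{CV}{(\log n)^{1-\frac2\alpha}} .
\]
\end{proposition}

\begin{proof}
For the first claim take $\|x\|=\sum_i|x_i|/\sqrt i$. The functional $\sum_ix_i/\sqrt i$ shows that $\sigma^2\ge c\log n$. On the other hand,
\[
 T_k(B)\le\sqrt k+\sum_i\E\Big(\frac{X_i}{\sqrt i}-\frac1{\sqrt k}\Big)_+
 \le\sqrt k+C\sum_{i\le k}i^{-1/2}+Ck^{\frac{\alpha-1}2}\sum_{i>k}i^{-\alpha/2}\le C\sqrt k,
\]
so $W\le C$.

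For the second claim we hide the large coordinates in nearly Gaussian noise. For a large integer $d$, put
\[
 a=(d\log d)^{1/\alpha},\qquad\tau=a\sqrt{2/\log d}.
\]
Use coordinates $x_i$ and $x_{ij}$, with $i\le d$ and $j\le m$, and define the seminorm
\[
 \|x\|=|Lx|_\infty,\qquad (Lx)_i=x_i+\frac\tau{\sqrt{m\Var X_1}}\sum_{j\le m}x_{ij}.
\]
Then $W\ge T_1(B)\ge\E\max_{i\le d}X_i\ge cd^{1/\alpha}$.

Let $G_i^{(m)}$ be the standardized sum of $X_{i1},\dots,X_{im}$, and let $G_i$ be its quantile coupling with a standard Gaussian. Fix $0<\delta<\min\{1,\alpha-2\}$. The Berry--Esseen theorem and Chebyshev's inequality give $\E|G_i^{(m)}-G_i|\le Cm^{-\delta/4}$. Rosenthal's inequality bounds the moment of order $2+\delta$ of this difference. By interpolation, $\E|G_i^{(m)}-G_i|^2\le Cm^{-c}$. We can therefore take $m=d^{\,r}$, with an integer $r$ depending only on $\alpha$, so that $\E|G^{(m)}-G|_\infty^2\le1$. Given $n$, take the largest $d$ with $d+dm\le n$ and ignore the remaining coordinates. Then $\log d\asymp\log n$.

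Put $\xi_i=X_i\ind(\tau<X_i\le a)$ for $i\le d$. The vector $\xi$ is independent of $G$. Since
\[
 \E\max_{i\le d}X_i^2\ind(X_i>a)\le Cda^{2-\alpha}\le C\tau^2,
\]
there is a deterministic vector $z$ with $\E|LX-z-\xi-\tau G|_\infty^2\le C\tau^2$. Every $1$-Lipschitz $f$ has the form $f(x)=g(Lx-z)$, with $g$ being $1$-Lipschitz for $|\cdot|_\infty$. Hence
\[
 \Var f(X)\le2\Var g(\xi+\tau G)+C\tau^2.
\]
Let $Q$ be the density of $\xi+\tau G$ with respect to the law of $\tau G$, and let $\xi'$ be an independent copy of $\xi$. The second moment computation familiar from sparse signal detection \cite{IS} gives
\[
 \E Q(\tau G)^2=\E e^{\ip\xi{\xi'}/\tau^2}\le\big(1+\tau^{-2\alpha}e^{a^2/\tau^2}\big)^d\le\exp\big(\tau^{-2\alpha}d^{3/2}\big)\le2
\]
for large $d$. By Cauchy--Schwarz and Gaussian concentration,
\[
 \Var g(\xi+\tau G)\le\sqrt2\,\Big(\E\big(g(\tau G)-\E g(\tau G)\big)^4\Big)^{1/2}\le C\tau^2 .
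\]
Thus $\sigma\le C\tau\le CW(\log n)^{1/\alpha-1/2}$.

To obtain a norm, add $\epsilon|x|_2$ to the seminorm. This does not decrease $W$. By the Arzel\`a--Ascoli theorem and dominated convergence, the new value of $\sigma$ tends to the old one as $\epsilon\to0$.
\end{proof}

\end{document}
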